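\documentclass[11pt]{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tail}{\overline{\Phi}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Upper Confidence Bounds and the Optimal Decisions\\ of Patient Agents without an Index Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With independent Gaussian arms and geometric discounting, a patient Bayesian agent plays an arm whose upper confidence bound is nearly maximal. This paper asks which of the two assumptions is responsible, and finds that it is independence. For independent arms the equivalence extends to finite horizons and other discount sequences, where the Gittins index theorem fails, and a nonasymptotic version holds for arbitrary priors. For every nondegenerate Gaussian prior with correlated arms it breaks down. We solve the correlated two-armed problem to leading order. For correlation $\rho$ up to an explicit threshold, an agent with a long finite horizon multiplies her confidence widths by $\sqrt{(1+\rho)/(1-\rho)}$. A discounting agent with the same beliefs can instead have an exploration bonus that stays bounded as the discount factor tends to one. With many arms, upper confidence bounds remain approximately correct under weak correlation, but in general the patient agent's decision is NP-hard to find.
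\end{abstract}

\section{Introduction and Related Work}

Russo \cite{russo} showed that the Gittins index of a Gaussian arm differs from the $\gamma$-quantile of its posterior by a term that vanishes as the discount factor $\gamma$ tends to one. Combined with the index theorem \cite{gittinsjones}, this says something stronger than a regret bound: optimism describes the individual decisions of an exactly optimal agent. But the index theorem needs independent arms and geometric discounting \cite[Ch.~6]{berryfristedt}. Upper confidence bound (UCB) algorithms are most useful when these conditions fail, since the optimal policy is then hard to compute. In those problems, a formula for the Gittins index does not determine the optimal action.

This paper studies the optimal action directly. The two conditions turn out to play very different roles. Geometric discounting can be dropped (Theorems \ref{thm:indep} and \ref{thm:free}), and independence cannot (Corollary \ref{cor:iff}). The central result, Theorem \ref{thm:two}, gives in closed form the rule that replaces UCB for two correlated arms. It also shows that the usual identification of a discount factor $\gamma$ with a horizon $1/(1-\gamma)$ can be wrong at leading order when arms are correlated. Theorem \ref{thm:many} treats many correlated arms.

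Earlier links between indices and confidence bounds concern one unknown arm played against a known alternative \cite{changlai, burnetas, lattimore, russo}. Kelly \cite{kelly} found the limiting optimal decisions for discounted Bernoulli arms by way of the index theorem. Without that theorem, Berry \cite{berry} and Yu \cite{yu} proved comparison and monotonicity results for independent arms. Exact solutions with dependent arms are known for special priors, such as those with two states of nature \cite{feldman, keener}. A larger literature studies cumulative performance. It includes the asymptotic optimality of UCB rules \cite{lai, kaufmann}, their suboptimality in linear bandits \cite{endofoptimism}, and the vanishing normalized regret of patient Bayesian agents \cite{fudenberghe}. Such results do not identify the optimal action, because the values of competing actions can differ by a negative power of the horizon. To our knowledge, the optimal action has not previously been determined, even to leading order, for a general correlated pair of Gaussian arms.

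Several ingredients of the proofs are borrowed. Lemma \ref{lem:swap} is a form of the recursion for the advantage of one arm over another in \cite{berry}. Lemma \ref{lem:test} combines an interchange argument in the style of \cite{gittinsjones} with the explore-then-commit comparison in \cite{russo}. Reductions from covering problems are familiar in search with correlated alternatives \cite{chawla}. The new step is to show that a patient agent orders her experiments by the probabilities of rare events on which one experiment makes another unnecessary, and to compute those probabilities.

\section{Formulation and Main Results}

There are $K\geq 2$ arms. Arm $k$ has an unknown reward distribution with mean $\theta_k$, and rewards are independent given these distributions. Unless stated otherwise, a reward from arm $k$ is $N(\theta_k,\sigma_W^2)$ with $\sigma_W>0$ fixed, and the agent's belief is $\theta\sim N(\mu,\Sigma)$. We write $\sigma_k^2=\Sigma_{kk}$. The agent chooses arms $A_0,A_1,\ldots$ adaptively to maximize $\E\sum_{t\geq0}w_t\theta_{A_t}$, where $1=w_0\geq w_1\geq\cdots\geq0$. An arm is \emph{optimal} if some optimal policy plays it first.

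We say that the discount sequence has \emph{horizon} $T\geq 3$ if
\begin{equation}\label{eq:horizon}
w_t-w_{t+1}\leq \frac1T\quad\text{for } t<\frac T2,\qquad\text{and}\qquad \sum_{t\geq0}w_t\leq 3T .
\end{equation}
Examples are \emph{geometric discounting} $w_t=(1-1/T)^t$, the \emph{finite horizon} $w_t=\one\{t<T\}$, and the hyperbolic sequence $w_t=(1+t/(2T))^{-2}$. Every result assumes \eqref{eq:horizon}. Set
\[
z=\Phi^{-1}(1-1/T),
\]
so that $\mu_k+z\sigma_k$ is the upper confidence bound of arm $k$. Under geometric discounting it is the $\gamma$-quantile of \cite{russo}.

\begin{thm}\label{thm:indep}
Fix $K$ and $\bar\sigma$. For all sufficiently large $T$, the following holds for every $\mu$ and every diagonal $\Sigma$ with $0<\sigma_k\leq\bar\sigma$. If arm $i$ is optimal, then
\[
\mu_i+z\sigma_i\;\geq\;\max_k\,(\mu_k+z\sigma_k)-64\,\bar\sigma\,\frac{\log\log T}{\sqrt{\log T}} .
\]
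\end{thm}

The bound is uniform over beliefs, so in a finite-horizon problem it applies after every history, with $T$ the number of periods left.

To see what correlation changes, consider two arms and a finite horizon. If both arms will be played eventually, their order does not matter. Starting with arm 1 is useful only because its rewards may be so surprising that arm 2 is never needed. The agent should therefore start with the arm that is more likely to make the other unnecessary. For independent arms, this is the arm with the larger upper confidence bound. For correlated arms it need not be. Discounting adds a gain of order $1/T$ from collecting the larger mean first, and this can outweigh both probabilities.

\begin{thm}\label{thm:two}
Let $K=2$. Fix $\sigma_1\geq\sigma_2>0$ and a correlation $\rho\in(-1,1)$, and let $v^2={\rm var}(\theta_1-\theta_2)$. Define
\[
b_0=\sqrt{\frac{1+\rho}{1-\rho}}\,(\sigma_1-\sigma_2),\qquad
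b_{\rm fin}=\min\Big\{b_0,\frac{v^2}{b_0}\Big\},
\]
with $v^2/0=\infty$, and
\[
b_{\rm geo}=\min\Big\{b_{\rm fin},\ \Big(\sigma_1-\big(\rho+\sqrt{1-\rho^2}\big)\sigma_2\Big)^+\Big\}.
\]
Let $b=b_{\rm fin}$ for a finite horizon and $b=b_{\rm geo}$ for geometric discounting.
\begin{enumerate}
\item[(a)] Fix $\epsilon>0$. For all sufficiently large $T$ and all $\mu$, arm 1 is uniquely optimal if $\mu_2-\mu_1\leq(b-\epsilon)z$, and arm 2 is uniquely optimal if $\mu_2-\mu_1\geq(b+\epsilon)z$.
\item[(b)] Suppose discounting is geometric and $\sigma_1<(\rho+\sqrt{1-\rho^2})\sigma_2$. There is a constant $C$ such that, for all sufficiently large $T$, the arm with the larger mean is uniquely optimal whenever $|\mu_1-\mu_2|\geq C$.
\end{enumerate}
\end{thm}

\begin{remark}
The agent will give up about $bz$ in expected reward to play the more uncertain arm. The UCB rule sets $b=\sigma_1-\sigma_2$. If $\rho\leq\sigma_2/\sigma_1$, then $b_{\rm fin}=b_0$, so the finite-horizon agent still compares posterior quantiles. Their tail probability, however, is $T^{-(1+\rho)/(1-\rho)+o(1)}$ in place of $1/T$. For example, let $\sigma_1=1.25$, $\sigma_2=1$ and $\rho=0.6$. The UCB rule gives up $z/4$, the finite-horizon agent gives up $z/2$, and the discounting agent gives up at most a constant, however patient she is.
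\end{remark}

Let ${\rm gap}_T(\Sigma)$ be the supremum of $\max_k(\mu_k+z\sigma_k)-(\mu_i+z\sigma_i)$ over all $\mu$ and all arms $i$ that are optimal at $N(\mu,\Sigma)$. Call a covariance matrix \emph{reachable} if it is the posterior covariance after finitely many plays.

\begin{cor}\label{cor:iff}
Let $K\geq2$, let $\Sigma$ be positive definite, and consider either geometric discounting or a finite horizon. Then ${\rm gap}_T(\Sigma')\to0$ for every reachable $\Sigma'$ if and only if $\Sigma$ is diagonal. If it is not, some reachable $\Sigma'$ has $\liminf_{T\to\infty}{\rm gap}_T(\Sigma')/z>0$.
\end{cor}

For many arms, the next result shows that the equivalence degrades gradually with the correlation. It also shows that no tractable formula should be expected in general.

\begin{thm}\label{thm:many}
\begin{enumerate}
\item[(a)] Fix a positive definite $\Sigma$, an arm $j$ and $\epsilon>0$. Define $\rho_j\in[0,1)$ by ${\rm var}(\theta_j\mid(\theta_k)_{k\neq j})=(1-\rho_j^2)\sigma_j^2$. For all sufficiently large $T$ and all $\mu$, arm $j$ is uniquely optimal if
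\[
\mu_j+\sqrt{\frac{1-\rho_j}{1+\rho_j}}\;z\sigma_j\;\geq\;\max_{k\neq j}\big(\mu_k+(1+\rho_j)z\sigma_k\big)+\epsilon z .
\]
\item[(b)] Let discounting be geometric and $\sigma_W=1$. Given a rational vector $x$ and a rational positive semidefinite $\Sigma$, it is NP-hard to find an arm that is optimal at $N(zx,\Sigma)$ along some sequence $T\to\infty$.
\end{enumerate}
\end{thm}

Letting $\sigma_2\to0$ in Theorem \ref{thm:two} shows that the square-root factor in part (a) cannot be increased. The last result removes the Gaussian assumption when arms are independent.

\begin{thm}\label{thm:free}
Suppose rewards lie in $[0,1]$ and the reward distributions of the arms have arbitrary independent priors. Let $F_k^{-1}$ be the quantile function of $\theta_k$. Let $\epsilon\in(0,1)$ and suppose that $M=128\,\epsilon^{-1}\lceil40\,\epsilon^{-2}\log T\rceil^2$ is less than $T$. Then arm $j$ is uniquely optimal if
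\[
F_j^{-1}\Big(1-\frac MT\Big)\;\geq\;\max_{k\neq j}F_k^{-1}\Big(1-\frac{\epsilon}{64KT}\Big)+\epsilon .
\]
\end{thm}

\section{Analysis}

\subsection{Technical Preliminaries}

\paragraph{Gaussian tails.}
Write $L=\log T$, $\tail=1-\Phi$ and $x^-=(-x)^+$. Let $Z$ be standard normal with density $\phi$. We use the following consequences of Mills' ratio. First, $z\sim\sqrt{2L}$, and $\tail(z+x)$ is within constant factors of $e^{-zx}/T$ for $|x|\leq1$. Second, for fixed $c\geq0$, each of $\tail(cz)$, $\phi(cz+O(1))$ and $\E(Z-cz)^+$ equals $T^{-c^2+o(1)}$. Third, $\E(Z-x)^+\leq\tail(x)$ for $x\geq1$. All asymptotic notation below is uniform over the prior means under consideration.

\paragraph{The loss from an action.}
Let $V_t(s)$ be the largest value of $\E\sum_{t'\geq t}w_{t'}\theta_{A_{t'}}$ attainable from belief $s$ at time $t$. Let $s^k$ be the random posterior after one play of arm $k$. Define
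\[
Q_t(s,k)=w_t\mu_k+\E V_{t+1}(s^k),\qquad \ell_t(s,k)=V_t(s)-Q_t(s,k)\geq0,
\]
where $\mu_k$ is the mean of $\theta_k$ under $s$. The weights are summable and $\max_k|\theta_k|$ is integrable, so Bellman's equation holds and optimal policies exist. Arm $k$ is optimal exactly when its \emph{loss} $\ell_t(s,k)$ is zero. Note that \eqref{eq:horizon} gives $w_t\geq1/2$ for $t\leq T/2$.

\begin{lemma}\label{lem:swap}
For any belief $s$ and arms $i,k$,
\[
\ell_t(s,i)-\ell_t(s,k)=\E\ell_{t+1}(s^k,i)-\E\ell_{t+1}(s^i,k)+(w_t-w_{t+1})(\mu_k-\mu_i).
\]
\end{lemma}
\begin{proof}
Playing $k$, then $i$, and then optimally earns $V_t(s)-\ell_t(s,k)-\E\ell_{t+1}(s^k,i)$. The opposite order earns $V_t(s)-\ell_t(s,i)-\E\ell_{t+1}(s^i,k)$. The posterior after two plays has the same law in both cases, so the first value minus the second is $(w_t-w_{t+1})(\mu_k-\mu_i)$.
\end{proof}

\begin{lemma}\label{lem:crude}
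For any belief, $\ell_t(s,i)\leq\E[\max_k\theta_k-\theta_i]$. If the arms are independent, or if $K=2$, then for every $k\neq i$,
\[
\ell_t(s,i)\geq w_t(\mu_k-\mu_i)-3T\,\E(\theta_i-\theta_k)^+ .
\]
\end{lemma}
\begin{proof}
For the upper bound, play $i$, ignore the reward, and run an optimal policy one period late. Measured relative to $\max_k\theta_k$, all mean rewards are nonpositive, so the delay does no harm.

For the lower bound, take a policy that starts with $i$ and attains $Q_t(s,i)$. Whenever it asks for $i$, play $k$ instead. If $K=2$, the new policy always plays $k$. If the arms are independent, discard the reward from each substituted play and give the old policy a reward from an independent simulated copy of arm $i$. This preserves the joint law of its requests and $(\theta_{k'})_{k'\neq i}$. In both cases the value changes by $\E\sum_{t'\geq t}w_{t'}\one\{A_{t'}=i\}(\theta_k-\theta_i)$, computed under the old policy. The first term is $w_t(\mu_k-\mu_i)$, and the rest sum to at least $-3T\,\E(\theta_i-\theta_k)^+$.
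\end{proof}

\subsection{Reduction to a Test of One Arm}

Give each arm a stream of rewards in advance, so that its $n$th play reveals the $n$th entry. Fix an arm $j$ and write
\[
Y=\max_{k\neq j}\theta_k,\qquad X=\theta_j-Y .
\]
A \emph{test of length $m$} consists of a stopping time $N\in\{1,\ldots,m\}$ for the stream of arm $j$ and a success event $S$ determined by its first $N$ entries. Let $\G_n$ be generated by the first $n$ entries of that stream, together with the means and the entire streams of all other arms.

The next lemma moves such a test to the front of a given policy. This is costly if the policy would have postponed the test for a long time. But a long postponement also wastes many periods when the test succeeds. The lemma sets these two effects against each other, and it allows any dependence between arms.

\begin{lemma}\label{lem:test}
Let $t\leq T/8$, $m\leq T/8$, $H>0$ and $G\in\G_0$. Suppose a test of length $m$ satisfies
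\begin{equation}\label{eq:testcond}
\E[\one_SX^+\mid\G_n]\geq\frac{16mH}{T}\quad\text{on } G\cap\{N>n\},\qquad 0\leq n<m .
\end{equation}
Then for every $k\neq j$,
\[
Q_t(s,j)-Q_t(s,k)\geq\tfrac14\E[\one_SX^+]-3T\,\E[\one_SX^-]-mH\,\Prob(G^c)-m\,\E(X^--H)^+ .
\]
\end{lemma}
\begin{proof}
Let $\pi$ be a deterministic policy that starts with $k$ and attains $Q_t(s,k)$. Define $\pi'$ as follows. It first carries out the test. On $S$ it plays $j$ forever. On $S^c$ it runs $\pi$, answering the first $N$ requests for arm $j$ from memory.

Number the plays that $\pi$ makes of arms other than $j$ by $l=0,1,\ldots$, and let $n_l$ be the number of plays of $j$ that precede play $l$. Under $\pi$, play $l$ occurs at time $t+l+n_l$. Under $\pi'$, it never occurs on $S$, and it occurs at time $t+l+\max\{n_l,N\}$ on $S^c$. Let $c_l\geq0$ be the resulting decrease in its weight. Measure all rewards relative to $\theta_j$. Plays of $j$ then contribute nothing and every other play has mean at most $-X$, so
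\begin{equation}\label{eq:interchange}
Q_t(s,j)-Q_t(s,k)\geq\E\Big[X\sum_lc_l\Big].
\end{equation}

Let $\nu\in\{1,2,\ldots,\infty\}$ be the number of $l$ with $n_l<N$, and let $J=\sum_{l<\nu}w_{t+l+n_l}$. Then $J\geq w_t\geq1/2$. On $S$ we have $J\leq\sum_lc_l\leq3T$. On $S^c$,
\[
\sum_lc_l\leq\sum_{l<\nu}(w_{t+l}-w_{t+l+m})\leq\min\Big\{m,\frac{8mJ}{T}\Big\}.
\]
The bound $m$ follows by telescoping. For the other bound there are two cases. If $\nu\leq T/4$, each term is at most $m/T$ by \eqref{eq:horizon}, and $J\geq\nu/2$. If $\nu>T/4$, the terms of $J$ with $l\leq T/4$ already give $J\geq T/8$.

Since $X^-\leq H+(X^--H)^+$, the right side of \eqref{eq:interchange} is therefore at least
\[
\E[\one_SX^+J]-\frac{8mH}{T}\E[\one_GJ]-3T\,\E[\one_SX^-]-mH\,\Prob(G^c)-m\,\E(X^--H)^+ .
\]
Write $J=\sum_{n<m}\one\{N>n\}J_n$, where $J_n$ is the total weight under $\pi$ of the plays with $n_l=n$. Each $J_n$ is $\G_n$-measurable, so \eqref{eq:testcond} gives $\E[\one_SX^+J]\geq(16mH/T)\,\E[\one_GJ]$. The first two terms above are thus together at least $\frac12\E[\one_SX^+J]\geq\frac14\E[\one_SX^+]$.
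\end{proof}

\subsection{Independent Arms}

The following lemma does not assume a Gaussian prior. Its test continues while the posterior probability of a high mean stays above a slowly falling threshold.

\begin{lemma}\label{lem:indep}
Suppose arm $j$ is independent of the other arms and that, given its reward distribution, its rewards are sub-Gaussian about $\theta_j$ with variance proxy $\sigma_W^2$. Let $\lambda\in\mathbb R$, $0<\epsilon\leq H$ and $m=\lceil160\,\sigma_W^2\epsilon^{-2}L\rceil$. Assume
\[
p:=\Prob(\theta_j\geq\lambda+\epsilon)\geq\frac{128\,m^2H}{\epsilon T},\qquad \E(\lambda-H-\theta_j)^+\leq HT^{-3}.
\]
Put $\psi=\E(Y-\lambda)^+$. There is a number $q$ with $p/2\leq q\leq\Prob(\theta_j>\lambda)+5T^{-4}$ such that, for $t\leq T/8$ and $k\neq j$,
\[
Q_t(s,j)-Q_t(s,k)\geq q\Big(\frac\epsilon8-4T\psi\Big)-\frac{3mH\psi}{\epsilon}-\frac HT .
\]
\end{lemma}
\begin{proof}
The assumption on $p$ implies $T\geq128m^2$ and $p\geq1/T$. Let $p_n$ be the probability that $\theta_j\geq\lambda+\epsilon$ given the first $n$ rewards of arm $j$. By independence it is also the probability given $\G_n$. Let $\tau_n=\frac p2(1-\frac n{2m})$. The test stops and fails at the first $n\leq m$ with $p_n<\tau_n$. If there is no such $n$, it succeeds at $N=m$. Put $q=\Prob(S)$.

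On $\{N>n\}$, optional stopping gives
\[
\Prob(S,\ \theta_j\geq\lambda+\epsilon\mid\G_n)=p_n-\E[p_N\one_{S^c}\mid\G_n]\geq p_n-\tau_{n+1}\geq\frac p{4m}.
\]
For $n=0$ the bound $p_0-\tau_1$ shows that $q\geq p/2$. Take $G=\{Y\leq\lambda+\epsilon/2\}$. Then \eqref{eq:testcond} holds because $\epsilon p/(8m)\geq16mH/T$, and Markov's inequality gives $\Prob(G^c)\leq2\psi/\epsilon$.

Let $B$ be the event that the average of the first $m$ rewards of arm $j$ is at most $\lambda+3\epsilon/4$. By the choice of $m$, both $\Prob(B,\theta_j\geq\lambda+\epsilon)$ and $\Prob(B^c,\theta_j\leq\lambda+\epsilon/2)$ are at most $T^{-5}$. Since $p_m\geq p/4$ on $S$, we get $\Prob(S\cap B)\leq(4/p)\E[p_m\one_B]\leq4T^{-4}$. Hence
\[
\Prob(S,\ \theta_j\leq\lambda+\epsilon/2)\leq5T^{-4},
\]
which gives the upper bound on $q$. Because $Y$ is independent of $(S,\theta_j)$, we also obtain
\begin{align*}
\E[\one_SX^+]&\geq\tfrac\epsilon2(q-5T^{-4})-q\psi,\\
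\E[\one_SX^-]&\leq q\psi+5HT^{-4}+HT^{-3},\\
\E(X^--H)^+&\leq\psi+HT^{-3}.
\end{align*}
Substitute these in Lemma \ref{lem:test}, and use $\epsilon\leq H$ and $T\geq128m^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Apply Lemma \ref{lem:indep} with $\sigma_W=1/2$, $H=1$ and $\lambda=\max_{k\neq j}F_k^{-1}(1-\epsilon/(64KT))$. Then $p\geq M/T=128m^2/(\epsilon T)$ and $\psi\leq\sum_{k\neq j}\Prob(\theta_k>\lambda)\leq\epsilon/(64T)$. For every $k\neq j$,
\[
Q_0(s,j)-Q_0(s,k)\geq\frac{p\epsilon}{32}-\frac{2m}T\geq\frac{4m^2-2m}{T}>0 . \qedhere
\]
\end{proof}

Theorem \ref{thm:indep} needs a further argument, since several arms may be nearly tied for the largest bound. We move a play of the inferior arm $i$ behind a short run of a UCB algorithm, one period at a time.

\begin{proof}[Proof of Theorem \ref{thm:indep}]
Let $\eta=64\bar\sigma(\log L)/\sqrt L$ and suppose $\mu_j+z\sigma_j\geq\mu_i+z\sigma_i+\eta$ for some $j$. We show that $\ell_0(s,i)>0$. Fix $\lambda_0=\mu_j+z\sigma_j-\eta/2$ and $\epsilon=L^{-2}$, and define $z'<z$ by $\tail(z')=L^{14}/T$.

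Consider the following procedure on the arms other than $i$. For the current posterior parameters, let $U_k=\mu_k+z'\sigma_k$, and call arm $k$ \emph{resolved} if $\sigma_k\leq1/L$.
\begin{enumerate}
\item If some resolved arm has $U_k\geq\lambda_0-\epsilon$, stop with success.
\item Otherwise, if every $U_k$ is below $\lambda_0$, stop with failure.
\item Otherwise, play an arm $a$ with the largest $U_k$, and repeat.
\end{enumerate}
Only unresolved arms are played, so the procedure stops at a time $\zeta=O(L^2)$. Let $s_t$ be its belief at time $t$.

\emph{Each step has a small loss.} For $t<\zeta$, apply Lemma \ref{lem:indep} to the chosen arm $a$ at the belief $s_t^i$, with $\lambda=U_a-\epsilon$ and $H=L$. Here $m=O(L^5)$ and $p=L^{14}/T$, while $m^2H/\epsilon=O(L^{13})$. Also $\lambda-H-\mu_a\leq z\bar\sigma-L$. Both assumptions of the lemma therefore hold for large $T$.

Every unresolved arm $k\neq i$, including $a$, has $(\lambda-\mu_k)/\sigma_k\geq z'-1/L$. Every resolved arm $k\neq i$ has $U_k<\lambda_0-\epsilon\leq\lambda$. Before its one extra play, arm $i$ has $\mu_i+z\sigma_i\leq\lambda$. It follows that $q=O(L^{14}/T)$ and, averaging over that play, $\E[\psi\mid s_t]=O(L^{14}/T)$. Hence
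\[
\E[\ell_{t+1}(s_t^i,a)\mid s_t]\leq\E\Big[4Tq\psi+\frac{3mH\psi}\epsilon+\frac HT\,\Big|\,s_t\Big]=O(L^{28}/T).
\]
Since $\mu_a\geq\lambda_0-z\bar\sigma\geq\mu_i-z\bar\sigma$, Lemma \ref{lem:swap} gives
\[
\ell_t(s_t,i)\geq\E[\ell_{t+1}(s_{t+1},i)\mid s_t]-O(L^{28}/T).
\]
Summing over $t<\zeta$,
\begin{equation}\label{eq:telescoped}
\ell_0(s,i)\geq\E\ell_\zeta(s_\zeta,i)-O(L^{30}/T).
\end{equation}

\emph{Success is likely enough.} On failure $U_j<\lambda_0$, so the posterior probability that $\theta_j\geq\lambda_0$ is at most $L^{14}/T$. For large $T$, the probability of success is therefore at least
\[
\Prob(\theta_j\geq\lambda_0)-\frac{L^{14}}T\geq\tail\Big(z-\frac\eta{2\bar\sigma}\Big)-\frac{L^{14}}T\geq\frac{L^{31}}T .
\]

\emph{After success, arm $i$ has a large loss.} Some resolved arm $k$ has $\mu_k\geq\lambda_0-\epsilon-z/L$. As $z/L=o(\eta)$, this gives $\mu_k-\mu_i\geq z(\sigma_i+1/L)+\eta/4$. The standard deviation of $\theta_i-\theta_k$ is at most $\sigma_i+1/L\leq2\bar\sigma$, so
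\[
\E[(\theta_i-\theta_k)^+\mid s_\zeta]\leq2\bar\sigma\,\tail\Big(z+\frac{\eta}{8\bar\sigma}\Big)=O(L^{-8}/T).
\]
By Lemma \ref{lem:crude}, $\ell_\zeta(s_\zeta,i)\geq\eta/8-O(L^{-8})\geq L^{-1/2}$. The right side of \eqref{eq:telescoped} is thus positive for large $T$.
\end{proof}

\subsection{A Sufficient Condition for Correlated Arms}

We prove Theorem \ref{thm:many}(a) for every starting time $t\leq T/8$, since the next subsection needs it at times other than zero. Part (b) is proved in Appendix \ref{app:hard}.

\begin{proof}[Proof of Theorem \ref{thm:many}(a)]
Subtracting a constant from all rewards, assume $\mu_j=0$. Write $\rho=\rho_j$ and $\alpha_0=\sqrt{(1-\rho)/(1+\rho)}$. Choose $0<\alpha<\alpha'<\alpha_0$ with $(\alpha_0-\alpha)\sigma_j\leq\epsilon/2$. Then $y=\alpha z\sigma_j$ satisfies
\begin{equation}\label{eq:target}
y\geq\mu_k+(1+\rho)z\sigma_k+\epsilon z/2\qquad\text{for all }k\neq j .
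\end{equation}
Let $u\sigma_j$ be the posterior standard deviation of $\theta_j$ after $m$ plays of arm $j$. Fix a constant $m$ with $2u\sigma_j\leq\epsilon/4$. The test fails at the first reward outside $I=[y-1,y+1]$, and succeeds if the first $m$ rewards all lie in $I$. We apply Lemma \ref{lem:test} with $H=L$ and
\[
G=\{|\xi|\leq\rho\alpha'z\sigma_j,\ Y\leq y-3\},\qquad\text{where }\xi=\E[\theta_j\mid\G_0]\sim N(0,\rho^2\sigma_j^2).
\]
By \eqref{eq:target} and $\alpha'<1$, we have $\Prob(G^c)\leq T^{-\alpha'^2+o(1)}$. Each $\theta_k-\theta_j$ has mean at most $y=O(\sqrt L)$, so $\E(X^--L)^+\leq T^{-2}$ for large $T$.

We now check \eqref{eq:testcond}. Given $\G_0$, the law of $\theta_j$ is $N(\xi,(1-\rho^2)\sigma_j^2)$. On $G$,
\[
|y-\xi|\leq(1+\rho)\alpha'z\sigma_j=\frac{\alpha'}{\alpha_0}\,z\,\sigma_j\sqrt{1-\rho^2},
\]
so $\Prob(\theta_j\in I\mid\G_0)\geq T^{-(\alpha'/\alpha_0)^2-o(1)}$. On $\{N>n\}$ the first $n$ rewards lie in $I$. Their likelihood at every point of $I$ is then at least $e^{-2m/\sigma_W^2}$ times its maximum, so conditioning on $\G_n$ reduces the probability of $\{\theta_j\in I\}$ by at most a constant factor. Given $\theta_j\in I$, the remaining rewards of the test lie in $I$ with probability bounded below, and $X\geq2$ on $G$. Since $\alpha'<\alpha_0$, condition \eqref{eq:testcond} holds for large $T$. In the same way, $\Prob(S)$ is at least a constant times $\Prob(\theta_j\in I)=T^{-\alpha^2+o(1)}$.

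Finally, condition only on the $m$ rewards of a successful test. The correlation between $\theta_j$ and $\theta_k$ has absolute value at most $\rho$. Hence the posterior mean of $\theta_k$ is at most $\mu_k+\rho z\sigma_k+O(1)$, while that of $\theta_j$ is $(1-u^2)y+O(1)$. The posterior standard deviation of $\theta_j-\theta_k$ is at most $\sigma_k+u\sigma_j$, and by \eqref{eq:target} its mean is at least
\[
z(\sigma_k+u\sigma_j)+\epsilon z/4-O(1).
\]
So the posterior expectation of $X^-$ is $o(1/T)$, and that of $X^+$ is at least $1$. For large $T$, Lemma \ref{lem:test} yields
\[
Q_t(s,j)-Q_t(s,k)\geq\tfrac18\Prob(S)-T^{-\alpha'^2+o(1)}\geq T^{-\alpha^2-o(1)}-T^{-\alpha'^2+o(1)}>0 .\qedhere
\]
\end{proof}

\subsection{Upper Bound on the Loss with Two Arms}

For the rest of this section $K=2$. Put $h=1/T$ for geometric discounting and $h=0$ for a finite horizon, so that $w_t-w_{t+1}\leq h$ at any fixed time once $T$ is large. The lemmas below do not assume $\sigma_1\geq\sigma_2$, so each also holds with the arms exchanged.

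Let $D=\theta_1-\theta_2$ and $d=\mu_1-\mu_2$. Let $a_i$ be the standard deviation of $\E[D\mid\theta_i]$, and let $r_i$ be the conditional standard deviation of $D$ given $\theta_i$. Thus $a_i^2+r_i^2=v^2$, and
\[
a_1=|\sigma_1-\rho\sigma_2|,\quad r_1=\sigma_2\sqrt{1-\rho^2},\qquad
a_2=|\sigma_2-\rho\sigma_1|,\quad r_2=\sigma_1\sqrt{1-\rho^2}.
\]
Informally, plays of arm 2 make arm 1 unnecessary only if they push the posterior mean of $D$ below $-zr_2$. The next lemma bounds the loss from arm 1 by the probability of this event.

\begin{lemma}\label{lem:upper}
Fix $\Sigma$, $t$, $\beta\geq0$ and $x$ with $x+r_2>\beta a_2$. There is a constant $C$ such that, uniformly over $d\geq zx$,
\[
\E\ell_{t+1}(s^2,1)\leq T^{-\beta^2+o(1)}+Ch\,\E D^- .
\]
\end{lemma}
\begin{proof}
Let $s_n$ be the belief after $n$ plays of arm 2, and let $d_n=\E[D\mid s_n]$. At least one of the two arms has zero loss, so Lemma \ref{lem:swap} gives
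\[
\ell_{t+n}(s_n,1)\leq\E[\ell_{t+n+1}(s_{n+1},1)\mid s_n]+h\,d_n^- .
\]
By iteration and Jensen's inequality, for each fixed $n\geq1$,
\begin{equation}\label{eq:iterated}
\E\ell_{t+1}(s^2,1)\leq\E\ell_{t+n}(s_n,1)+nh\,\E D^- .
\end{equation}

Choose $\delta>0$ with $x+r_2-\delta>\beta a_2$. As $n\to\infty$, the posterior correlation and the posterior standard deviation of $\theta_2$ tend to zero, and that of $\theta_1$ tends to $r_2$. By Theorem \ref{thm:many}(a), we can therefore fix $n$ so that, for all large $T$,
\[
\ell_{t+n}(s_n,1)=0\qquad\text{whenever } d_n\geq-(r_2-\delta)z .
\]
Otherwise $d_n-d<-\beta a_2z$, and Lemma \ref{lem:crude} bounds the loss by $d_n^-+v\leq|d_n-d|+O(z)$. The variable $d_n-d$ is a centered normal with standard deviation at most $a_2$. Hence the first term on the right of \eqref{eq:iterated} is at most $T^{-\beta^2+o(1)}$. (If $a_2=0$, it is zero.)
\end{proof}

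Under discounting, this already shows that an arm with the larger mean is optimal if it is sufficiently unlikely to become unnecessary.

\begin{lemma}\label{lem:greedy}
Let discounting be geometric, and fix $\Sigma$ and $x>a_2-r_2$. There is a constant $C$ such that, for large $T$, arm 1 is uniquely optimal whenever $d\geq\max\{zx,C\}$.
\end{lemma}
\begin{proof}
Lemma \ref{lem:upper} applies with some $\beta>1$, and $\E D^-\leq v$ when $d\geq0$. By Lemma \ref{lem:swap},
\[
\ell_0(s,2)\geq d/T-\E\ell_1(s^2,1)\geq(d-O(1))/T . \qedhere
\]
\end{proof}

\subsection{Lower Bound on the Loss with Two Arms}

To make arm 2 unnecessary, arm 1 must produce a surprise of $(zr_1-d)/a_1$ standard deviations. The corresponding figure for arm 2 is $(zr_2+d)/a_2$. When the two agree, both equal $\kappa z$, where
\[
\kappa=\frac{r_1+r_2}{a_1+a_2}.
\]
Because rewards are noisy, the surprise must build up over several plays, and the agent has to remain willing to play arm 1 throughout. The following fact, proved in Appendix \ref{app:mono}, ensures this along the most likely path.

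\begin{lemma}\label{lem:mono}
A play of arm 1 does not decrease $\kappa/\sigma_1$.
\end{lemma}

Let $\bar\kappa=\kappa$ for a finite horizon and $\bar\kappa=\min\{\kappa,1\}$ for geometric discounting.

\begin{lemma}\label{lem:lower}
Fix $\Sigma$ and $x>r_1-\bar\kappa a_1$. For large $T$, arm 1 is uniquely optimal whenever $d\geq zx$.
\end{lemma}
\begin{proof}
Choose $\alpha\in(0,\bar\kappa)$ with $\delta:=x+\alpha a_1-r_1>0$. An argument $(n)$ will denote a quantity computed from the covariance after $n$ plays of arm 1. Let $u_n=\sigma_1(n)/\sigma_1$, which decreases from $1$ to $0$. These plays leave the conditional law of $\theta_2$ given $\theta_1$ unchanged, so $r_1(n)=r_1$ and $a_1(n)=u_na_1$. Define
\[
x_n=r_1+\delta-\alpha a_1u_n^2,\qquad\text{so that } x_0=x .
\]
Since $x_n\to r_1+\delta$ and $v(n)\to r_1$, we can fix $n_*$ with $x_{n_*}>v(n_*)$. We prove by backward induction on $n\leq n_*$ that
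\begin{equation}\label{eq:induction}
\ell_n(s,2)\geq T^{-\alpha^2u_n^2-o(1)}
\end{equation}
uniformly over beliefs $s$ with covariance $\Sigma(n)$ and $d\geq zx_n$. The case $n=0$ proves the lemma.

For $n=n_*$ we have $\E D^-=o(1/T)$, so Lemma \ref{lem:crude} gives $\ell_n(s,2)\geq1$ for large $T$. For $n<n_*$, Lemma \ref{lem:swap} gives
\begin{equation}\label{eq:step}
\ell_n(s,2)\geq\E\ell_{n+1}(s^1,2)-\E\ell_{n+1}(s^2,1)-h\,d^- .
\end{equation}
A play of arm 1 changes $d$ by a centered normal variable with variance $a_1^2(u_n^2-u_{n+1}^2)$. The new value is at least $zx_{n+1}$ with probability at least
\[
\tail\Big(\alpha z\sqrt{u_n^2-u_{n+1}^2}\Big)=T^{-\alpha^2(u_n^2-u_{n+1}^2)+o(1)},
\]
and this is also true when $a_1=0$. By the induction hypothesis, the first term on the right of \eqref{eq:step} is at least $T^{-\alpha^2u_n^2-o(1)}$.

By Lemma \ref{lem:mono}, $\kappa(n)\geq u_n\kappa>\alpha u_n$. Hence
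\[
x_n+r_2(n)-\alpha u_na_2(n)=\delta+\big(\kappa(n)-\alpha u_n\big)\big(a_1(n)+a_2(n)\big)>0,
\]
and Lemma \ref{lem:upper} applies with some $\beta>\alpha u_n$. The two subtracted terms in \eqref{eq:step} total at most $T^{-\beta^2+o(1)}+O(hz)$. This is negligible compared with the first term, because either $h=0$, or $h=1/T$ and $\alpha<1$. This proves \eqref{eq:induction}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Let $\chi=\sqrt{(1+\rho)/(1-\rho)}$. The identity $|x|+|y|=\max\{|x+y|,|x-y|\}$ gives
\[
a_1+a_2=\max\{(1-\rho)(\sigma_1+\sigma_2),\ (1+\rho)|\sigma_1-\sigma_2|\}.
\]
Therefore, for any $\sigma_1$ and $\sigma_2$,
\begin{equation}\label{eq:kappa}
\frac1\kappa=\max\Big\{\frac1\chi,\ \chi\,\frac{|\sigma_1-\sigma_2|}{\sigma_1+\sigma_2}\Big\}.
\end{equation}
Now let $\sigma_1\geq\sigma_2$, so that $a_1=\sigma_1-\rho\sigma_2>0$. Using $r_1=(1-\rho)\chi\sigma_2=(1+\rho)\sigma_2/\chi$, the two values of $\kappa$ in \eqref{eq:kappa} turn $\kappa a_1-r_1$ into $b_0$ and $v^2/b_0$ respectively. Thus
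\[
b_{\rm fin}=\kappa a_1-r_1=r_2-\kappa a_2,\qquad b_{\rm geo}=\min\{b_{\rm fin},(a_1-r_1)^+\}.
\]

If $\bar\kappa=\kappa$, then $b=b_{\rm fin}$, and part (a) follows by applying Lemma \ref{lem:lower} to each arm.

Otherwise discounting is geometric, $\kappa>1$ and $b=(a_1-r_1)^+$. Since $r_2\geq r_1$, we have $a_2-r_2\leq a_1-r_1$. These two numbers have a negative sum, so $a_2-r_2<0$. Arm 1 is uniquely optimal for $d\geq(r_1-a_1+\epsilon)z$ by Lemma \ref{lem:lower}, and for $d\geq\epsilon z$ by Lemma \ref{lem:greedy}. Together these cover $d\geq(\epsilon-b)z$. By Lemma \ref{lem:greedy} with the arms exchanged, arm 2 is uniquely optimal for $-d\geq(b+\epsilon)z$. This completes part (a).

In part (b), the hypothesis gives $a_2-r_2\leq a_1-r_1<0$. Apply Lemma \ref{lem:greedy} to each arm with $x=0$.
\end{proof}

\section{Limitations and Open Problems}

These results identify optimal decisions, and they do not say that other decisions are expensive. Lemma \ref{lem:upper} shows that playing a necessary arm too early often costs only a negative power of $T$. As in \cite{russo}, the approximations improve only logarithmically with the horizon, and the constants are not meant for numerical use. Theorems \ref{thm:two} and \ref{thm:many}(a) are uniform over prior means but hold the covariance fixed. The instances in Theorem \ref{thm:many}(b) have singular covariance and means of order $z$.

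Three questions remain open. The first is whether the bounded exploration bonus in Theorem \ref{thm:two}(b) converges, and to what. The second is whether many-armed problems with structured correlation, such as a single common factor, have a closed-form solution. The third is whether Theorem \ref{thm:free} can be extended to exclude an arm with a low quantile when several others are nearly tied, as Theorem \ref{thm:indep} does for Gaussian beliefs.

\appendix

\section{Omitted Technical Details}

\subsection{Proof of Lemma \ref{lem:mono}}\label{app:mono}

A play of arm 1 decreases $x=\sigma_1$. It leaves unchanged both $r=r_1$ and the slope $c$ in the regression of $\theta_2$ on $\theta_1$. In these variables,
\[
\sigma_2=\sqrt{c^2x^2+r^2},\qquad \rho=\frac{cx}{\sigma_2},\qquad \chi=\frac{\sigma_2+cx}{r},
\]
and $\sigma_2/x$ is decreasing in $x$. We must show that $x/\kappa$ is nondecreasing in $x$. By \eqref{eq:kappa}, it is the maximum of
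\[
f_1=\frac{r}{\sigma_2/x+c},\qquad f_2=x\chi\,\frac{(x-\sigma_2)^+}{x+\sigma_2},\qquad f_3=x\chi\,\frac{(\sigma_2-x)^+}{x+\sigma_2}.
\]
The function $f_1$ is increasing for every $c$.

We can have $f_2>f_1$ only if $\sigma_2-\rho\sigma_1<0$, which requires $c>0$. For $c>0$, the three factors of $f_2$ are nonnegative and nondecreasing.

We can have $f_3>f_1$ only if $\sigma_1-\rho\sigma_2<0$, which means $c>1$. In that case
\[
rf_3=x(\sigma_2-x)\Big(1+\frac{c-1}{\sigma_2/x+1}\Big).
\]
The last factor is positive and increasing. So is $x(\sigma_2-x)$, whose derivative is $\sigma_2+c^2x^2/\sigma_2-2x\geq2(c-1)x$.

For each $c$, then, $x/\kappa$ is a maximum of nondecreasing functions. \qed

\subsection{Proof of Corollary \ref{cor:iff}}

The diagonal case follows from Theorem \ref{thm:indep}. Otherwise relabel the arms so that $c=\Sigma_{12}/\Sigma_{22}\neq0$. Let $\Sigma'$ be the covariance after $n$ plays of arm 2, and compute $\sigma_1,\sigma_2,\rho$ and $b$ from its first two coordinates. Then $\omega=\sigma_2/\sigma_1$ tends to zero as $n\to\infty$, and $\rho=c\omega\neq0$. We claim that $b\neq\sigma_1-\sigma_2$ for large $n$.

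Under geometric discounting, $b<\sigma_1-\sigma_2$. This follows from $\chi<1$ if $\rho<0$, and from $\rho+\sqrt{1-\rho^2}>1$ if $\rho>0$. For a finite horizon, $b_0\neq\sigma_1-\sigma_2$ because $\chi\neq1$. Moreover,
\[
\frac{b_0(\sigma_1-\sigma_2)-v^2}{\sigma_1^2}=(\chi-1)(1-\omega)^2-2(1-\rho)\omega=(c-2)\omega+\frac{c^2\omega^2}2+O(\omega^3),
\]
which is nonzero for small $\omega>0$. So $v^2/b_0\neq\sigma_1-\sigma_2$ as well, and the claim holds.

Fix such an $n$ and take $\mu_2-\mu_1=z(b+\sigma_1-\sigma_2)/2$. By Theorem \ref{thm:two}, for large $T$ the problem restricted to arms 1 and 2 has a unique optimal arm. Its upper confidence bound falls short of the other arm's by $z|b-(\sigma_1-\sigma_2)|/2$.

If $K>2$, fix $T$ and send the remaining prior means to $-\infty$. Given any policy, switch permanently to arm 1 at the first time $\zeta$ that it asks for an arm $k>2$. Both discount sequences satisfy $\sum_{t>\zeta}w_t\leq Tw_\zeta$, so the switch loses at most
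\[
\E\Big(\max_{k>2}\theta_k-\theta_1+T\big(\max_k\theta_k-\theta_1\big)\Big)^+ .
\]
This tends to zero by dominated convergence. Hence $Q_0(s,1)$ and $Q_0(s,2)$ converge to their two-armed values, while $Q_0(s,k)\to-\infty$ for $k>2$. The same arm is therefore optimal once the remaining means are low enough. \qed

\subsection{Proof of Theorem \ref{thm:many}(b)}\label{app:hard}

It is NP-complete to decide whether a simple graph with at least one edge has a vertex cover of size at most $k\geq1$ \cite{karp}. Given such a graph, create an arm $0$, an arm $*$, an arm for each vertex $i$, and an arm for each edge $ij$. With independent standard normal variables $\xi_*$ and $(\xi_i)$, set
\begin{gather*}
\theta_0=0,\qquad \theta_i=-2z+\xi_i,\qquad \theta_*=-(2k+1)z+\xi_*,\\
\theta_{ij}=(2k+2)\Big(-\frac85z+\xi_i+\xi_j+\xi_*\Big).
\end{gather*}
Call $-\mu_a/z$ the \emph{price} of arm $a$. Call a set of arms \emph{sufficient} if it contains $*$, an edge arm, or a vertex cover. An optimal policy minimizes the regret $\E\sum_tw_t\Delta_{A_t}$, where $\Delta_a=\max_{a'}\theta_{a'}-\theta_a$.

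\paragraph{Upper bound.}
Let $C$ be either $\{*\}$ or a vertex cover. Play each arm of $C$ once, at regret $z\cdot{\rm price}(C)+o(1)$. If all these rewards are within $z/100$ of their prior means, play arm 0 forever. In that case each $\theta_{ij}/(2k+2)$ has posterior mean at most $-1.585z$ and variance at most $5/2<1.585^2$. Arm $*$ and the vertex arms have means at most $-1.99z$ and variances at most $1$. The posterior expectation of $\Delta_0$ is thus $o(1/T)$, and the remaining regret is $o(1)$.

The other case has probability at most $T^{-c}$ for some $c>0$. There, run the UCB algorithm of \cite[Ch.~8]{book}. Given $\theta$, it plays a suboptimal arm $a$ at most $1+O((1+\log n)/\Delta_a^2)$ times in expectation during its first $n$ periods. Averaging over a geometric $n$ with mean $T$, arm $a$ contributes regret at most $\Delta_a+\min\{T\Delta_a,O(L/\Delta_a)\}$. Every difference of two distinct arms' means has a bounded posterior density, so the last term has posterior expectation $O(L^2)$. Also $\E\Delta_a^2=O(L)$. This case therefore contributes $o(1)$, and the optimal regret is at most $z\cdot{\rm price}(C)+o(1)$.

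\paragraph{Lower bound.}
Take an optimal policy. For an edge $ij$, let $E_{ij}$ be the event that before time $T^{0.9}$ it plays only arm 0 and vertex arms other than $i$ and $j$. Let $E'_{ij}$ be the part of $E_{ij}$ on which all those arms have nonpositive means. Then $\Prob(E_{ij})\leq\Prob(E'_{ij})+o(1)$, and $E'_{ij}$ is independent of $(\xi_i,\xi_j,\xi_*)$. The regret is at least
\[
\tfrac12T^{0.9}\,\Prob(E'_{ij})\,\E\theta_{ij}^+=\Prob(E'_{ij})\,T^{0.9-64/75+o(1)}.
\]
The regret is $O(z)$ and $64/75<0.9$, so $\Prob(E_{ij})\to0$ for every edge. With probability tending to one, then, the arms played before time $T^{0.9}$ form a sufficient set. Over those periods $w_t=1-o(1)$, and each $\Delta_a/z$ converges in probability to the price of $a$. If the policy starts with arm $a$, its regret is therefore at least $(c_a-o(1))z$, where $c_a$ is the least price of a sufficient set containing $a$.

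\paragraph{Conclusion.}
Let $T$ be large. Arm 0 is not optimal: playing it leaves the belief unchanged, so if it were optimal it would be optimal forever, and no sufficient set would be played.

If a cover of size at most $k$ exists, the optimal regret is at most $2kz+o(1)$. Since $c_*=2k+1$, arm $*$ is not optimal. If no such cover exists, the optimal regret is at most $(2k+1)z+o(1)$, while $c_a\geq2k+2$ for every vertex or edge arm. Arm $*$ is then uniquely optimal. Any arm that is optimal along a sequence $T\to\infty$ thus decides the vertex cover instance. \qed

\end{document}
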